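# The Price of Posterior Sampling in Product Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a customer loses when an AI agent recommends independent samples from its belief about her preferences instead of an optimized menu. As in the model of Dong, Jhunjhunwala and Kanoria, preferences and products are unit vectors in $\mathbb R^d$ and utility is their inner product, but we allow the belief to be arbitrary. Our main result concerns the number of samples needed to match the expected utility of the best single recommendation, for every belief and with no additive error. We show that it equals the kissing number of $\mathbb R^d$, up to factors polynomial in $d$. With fewer samples, the worst-case shortfall is governed by the sizes of spherical codes. We also determine the worst-case loss in payoff net of communication and search costs, when both cost parameters scale as $1/d$ and the message and a message-dependent menu size may be optimized. Up to $O(\log d/d)$, this loss is an explicit function of the smaller scaled cost parameter.

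## 1 Introduction

A shopping assistant built on a generative model can fill a page of recommendations by imagining several customers who might have typed the request and showing the favorite product of each. This requires no optimization, but it overlooks compromises. A product that suits every plausible customer fairly well may be nobody's favorite, in which case it is never shown.

Dong et al. [2025] model such an assistant as a *posterior sampler*. For uniformly distributed preferences and von Mises–Fisher (vMF) messages, they find the asymptotically best balance between the precision of the message and the number of samples. Dong et al. [2026] show, in the same setting, that tilting the sampling distribution does better. We ask how large the gain from abandoning posterior sampling can be when preferences and menus are unrestricted.

Our primary contribution measures this gain in extra samples. It is not evident that any fixed number of samples can match even one optimized recommendation for all beliefs, because a belief may contain rare types that the sampler almost never sees. We prove that such a number exists, and that *up to polynomial factors it is the kissing number*, the largest number of non-overlapping unit balls that can touch a unit ball. We then bound the shortfall of smaller samples from both sides. Finally, we measure the gain in payoff. If the message can be redesigned and the menu size can depend on it, the worst-case gain has an explicit high-dimensional limit.

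**Related Work:** The costs follow the rational inattention approach of Sims [2003], and the closest papers are Dong et al. [2025, 2026]. Comparing a simple rule that has extra draws with an optimal rule is the idea of Bulow and Klemperer [1996] in auction theory. A single posterior sample doubles the minimum squared error [Blau and Michaeli, 2019], and Zador [1982] analyzes random codebooks for a fixed density as their size tends to infinity. The best-of-$N$ guarantees of Huang et al. [2025] depend on how well the sampler covers the benchmark, whereas our benchmark may lie outside the sampler's support. Counting nearest neighbors through angles is classical [Stone, 1977; Zeger and Gersho, 1994]. Theorem 2.2 adapts that idea, which leaves an additive error. Theorem 2.1 needs a further argument to remove it.

The payoff result uses a Gaussian extremal inequality for self-couplings due to Zou et al. [2026]. We claim no novelty for that inequality. For completeness we prove the form we need, using kernel positivity as in Feydy et al. [2019]. Realizing a coupling by choosing among independent samples is familiar from channel simulation [Harsha et al., 2010]. In our setting there is the added difficulty that any message changes the distribution being sampled.

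## 2 Modeling the interaction and pricing posterior sampling

Products $\theta$ and preferences $h$ lie on the unit sphere $\mathcal S^{d-1}$, with $d\ge3$. The prior $p$ of $h$ is any Borel probability measure. Logarithms are natural.

**Communication:** The customer sends a message $m$ through an arbitrary channel, and the agent forms the posterior $q(\cdot\mid m)$. The expected cost is $\lambda_c\,\mathbb E\,D_{\rm KL}(q(\cdot\mid m)\|p)=\lambda_c I(h;m)$.

**Recommendation:** The agent shows a menu of $n(m)$ products, which is independent of $h$ given $m$. Under *posterior sampling*, the products are independent draws from $q(\cdot\mid m)$.

**Selection:** The customer takes the product $\theta^*$ that maximizes $\langle h,\theta_i\rangle$ and pays $\lambda_s\log n(m)$. For a belief $q$, the utilities of the best menu of size $n$ and of $N$ samples are

$$U_n^*(q):=\max_{\theta_1,\dots,\theta_n}\mathbb E_{h\sim q}\max_i\langle h,\theta_i\rangle,\qquad U_N(q):=\mathbb E_{h,\theta_1,\dots,\theta_N\overset{\rm iid}{\sim}q}\max_i\langle h,\theta_i\rangle .$$

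**Objective:** The payoff of a strategy is

$$\mathcal P:=\mathbb E\langle h,\theta^*\rangle-\lambda_s\,\mathbb E\log n(m)-\lambda_c I(h;m).$$

Let $V^*(p)$ be its supremum over all strategies, and $V^{\rm PS}(p)$ its supremum over strategies that use posterior sampling. Dong et al. [2025] treat posterior sampling with uniform $p$, a vMF channel and constant $n$.

### 2.1 Main Results

Let $A_k(s)$ be the largest size of a *spherical code*, that is, a set of unit vectors in $\mathbb R^k$ with pairwise inner products at most $s$. The kissing number is $\tau_k=A_k(1/2)$. For large $d$, classical bounds give $2^{0.207d}\le\tau_d\le2^{0.402d}$ [Wyner, 1965; Kabatiansky and Levenshtein, 1978]. Define

$$N_d:=\inf\{N:\ U_N(q)\ge U_1^*(q)\text{ for every belief }q\text{ on }\mathcal S^{d-1}\}.$$

**Theorem 2.1.** *There are universal constants $C_1,C_2>0$ such that, for every $d\ge3$,*

$$C_1\,\frac{\tau_d}{d}\ \le\ N_d\ \le\ C_2\,d^2\,\tau_d .$$

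The lower bound places customer types around a compromise product, so that each type is closer to the compromise than to any other type. The upper bound follows from a more general fact. For every distribution on $\mathbb R^d$ with finite variance, the nearest of $O(d^2\tau_d)$ independent samples is at least as close to a fresh draw, in mean square, as the mean is. To prove it, we move the origin to a trimmed mean. We then show that occasional close matches between outlying types make up for the whole advantage of the true mean over the trimmed one.

No exact statement of this kind is possible for $n\ge2$, since a belief with two atoms has $U_2^*=1>U_N$ for every $N$. The next result allows an additive error and covers every $n$. For $s\in[0,1/2]$, set

$$g(s):=\frac{(1-2s)^2}{4(1-s)},\qquad \rho_s:=\frac1{2(1-s)} .$$

The function $g$ decreases from $1/4$ to $0$. Completing the square gives, for all real $w$,

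$$w^2+s(1-w^2)=w-g(s)+(1-s)(w-\rho_s)^2. \tag{1}$$

**Theorem 2.2.** *Let $d\ge3$ and $s\in[0,1/2]$.*

*(i) For every belief $q$ and all $n,N\ge1$,*

$$U_n^*(q)-U_N(q)\le g(s)+\frac{2nA_{d-1}(s)}{N+1}.$$

*(ii) There is a belief $q$ such that, for all $n,N\ge1$,*

$$U_n^*(q)-U_N(q)\ge g(s)-\frac{N}{A_{d-1}(s)}.$$

Thus, for fixed $n$, the worst-case shortfall reaches the level $g(s)$ when $N$ is of the order of the largest code with parameter $s$, up to an arbitrarily small additive constant.

The first two theorems hold the belief fixed. The third lets the customer adapt her message to the sampler.

**Theorem 2.3.** *Fix $c_s,c_c>0$. Let $\lambda_s=c_s/d$, $\lambda_c=c_c/d$ and $c=\min(c_s,c_c)$. Then*

$$\sup_p\big[V^*(p)-V^{\rm PS}(p)\big]=\Delta(c)+O\Big(\frac{\log d}{d}\Big),\qquad \Delta(c):=\min_{0\le s\le1/2}\Big[g(s)-\frac c2\log(1-s^2)\Big].$$

*The implied constant depends only on $c_s$ and $c_c$. If $c_c\le c_s$, the result also holds when menu sizes are not allowed to depend on the message.*

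The upper bound turns an arbitrary strategy into a symmetric coupling of two customer types, and then designs a message under which posterior sampling reproduces the utility of that coupling. The lower bound uses a prior that is uniform on a ring around a compromise product. Appendices A, B and C prove the three theorems.

## 3 Main Insights

**Subexponential regime:** One sample has utility $U_1=(U_1^*)^2$, so it falls short of the best single recommendation by at most $1/4$. For each fixed $s>0$, the size $A_{d-1}(s)$ is exponential in $d$ [Wyner, 1965]. By Theorem 2.2(ii), any $e^{o(d)}$ samples therefore still fall short by $1/4-o(1)$ in the worst case.

**Intermediate regime:** The lower bound in Theorem 2.1 does not depend on insisting on zero error. For each $\delta>0$, Lemma A.1 gives an $s<1/2$ with $e^{-\delta d}\tau_d=o(A_{d-1}(s))$. Hence, with $N\le e^{-\delta d}\tau_d$ samples, the worst-case shortfall remains at least $g(s)-o(1)$, and $g(s)$ is a positive constant.

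**Matching regime:** Take any strategy with constant menu size $n$, keep its message, and replace its menu by $dn\tau_{d-1}$ posterior samples. Theorem 2.2(i) with $s=1/2$ shows that the payoff drops by at most $2/d+\lambda_s\log(d\tau_{d-1})$. For fixed $c_s$, this is at most $0.28\,c_s+o(1)$. This limits what any redesign of fixed-size menus can gain, for every prior and every message, including the vMF message.

**Redesigning the message:** When the message and a message-dependent menu size are optimized, only the cheaper of the two costs matters in the limit. We have

$$\Delta(c)\le\min\Big\{\frac14,\ \frac c2\log\frac43\Big\},$$

where the first bound is sharp as $c\to\infty$ and the second, about $0.144\,c$, is sharp as $c\to0$. In between, $\Delta(1)\approx0.10$. The lower bound in Theorem 2.3 applies to every agent whose recommendations stay in the support of the prior. Filtering, reranking or reweighting the samples cannot remove this loss.

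**Uniform preferences:** The beliefs in the first two lower bounds can arise under the uniform prior. Draw $x\sim q$ and an independent uniform rotation $O$, and set $h=Ox$ and $m=O$. Then $h$ is uniform and every posterior is a rotation of $q$. Spreading each atom of $q$ over a cap of radius $\delta$ makes the communication cost finite and changes $U_N$ and $U_n^*$ by at most $2\delta$.

**What remains open:** The bounds in Theorem 2.1 differ by a factor of order $d^3$. We have also not determined the exact worst-case payoff loss when $c_s<c_c$ and the menu size must be constant.

## A Proof of Theorem 2.1

### A.1 Codes near the kissing angle

**Lemma A.1.** *Let $0<t<2/3$ and $\eta=t^2/8$. Let $b_d(t)$ be the probability that the first coordinate of a uniform point of $\mathcal S^{d-1}$ lies in $[t,3t/2]$. Then*

$$A_{d-1}(\tfrac12-\eta)\ge b_d(t)\,A_d(\tfrac12+\eta),\qquad b_d(t)\ge\tfrac t4\big(1-\tfrac94t^2\big)^{d/2}.$$

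*Proof.* Take a code of size $A_d(\frac12+\eta)$. By averaging over unit vectors $e$, we can choose $e$ so that at least a fraction $b_d(t)$ of the code has height $\langle x,e\rangle$ in $[t,3t/2]$. Let $x,y$ be two such points, with heights $\alpha\le\beta$. Then $\alpha\beta-\beta^2/2=\beta(\alpha-\beta/2)\ge t^2/4=2\eta$, so

$$\langle x,y\rangle-\alpha\beta\le\tfrac12-\eta-\tfrac{\beta^2}2\le(\tfrac12-\eta)(1-\beta^2)\le(\tfrac12-\eta)\sqrt{(1-\alpha^2)(1-\beta^2)}.$$

The normalized projections of these points onto $e^\perp$ thus form a code with parameter $\frac12-\eta$. The second bound holds because the density of the first coordinate at $z$ is at least $\frac12(1-z^2)^{(d-3)/2}$. ∎

For the rest of this appendix take $t=d^{-1/2}$, so that $\eta=1/(8d)$. Write $A=A_d(\frac12+\eta)$ and $A^-=A_{d-1}(\frac12-\eta)$. The number $b_d(d^{-1/2})$ is positive for each $d\ge3$ and converges to the standard normal probability of $[1,3/2]$. It is therefore at least a universal constant $b>0$, and

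$$b\,\tau_d\le A^-\le\tau_d\le A\le\tau_d/b. \tag{2}$$

### A.2 The lower bound

Fix $s\in[0,1/2]$, $\rho\in[0,1]$ and a unit vector $e$. Let $\{y_j\}\subset e^\perp$ be a code of size $A_{d-1}(s)$. Let $q$ be the law of $\rho e+\sqrt{1-\rho^2}\,y_j$ for a uniform index $j$. Recommending $e$ gives utility $\rho$. A sample whose index differs from that of $h$ gives at most $\rho^2+(1-\rho^2)s$, and the probability that some sample has the same index as $h$ is at most $N/A_{d-1}(s)$. Hence

$$U_1^*(q)-U_N(q)\ge\rho-\rho^2-(1-\rho^2)\Big(s+\frac N{A_{d-1}(s)}\Big). \tag{3}$$

Take $s=\frac12-\eta$. As $\rho\uparrow1$, the right side divided by $1-\rho$ tends to $2(\eta-N/A^-)$. So every $N<\eta A^-$ fails for some belief, and (2) gives $N_d\ge b\tau_d/(8d)$.

### A.3 The upper bound

Say that $y\in\mathbb R^d$ *helps* $x$ if $|y|\le|x|$ and $\langle x,y\rangle\ge(\frac12+\eta)|x||y|$. Let $H_x$ be the set of such $y$. For $y\in H_x$,

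$$|x|^2-|x-y|^2=2\langle x,y\rangle-|y|^2\ge2\eta|x||y|. \tag{4}$$

**Lemma A.2.** *For every finite measure $\nu$ on $\mathbb R^d$ and every $z>0$, we have $\nu\{x:\nu(H_x)\le z\}\le2Az$.*

*Proof.* In any list of $A+1$ points, one helps another. If one point is $0$, it helps all the others. Otherwise two directions have inner product above $\frac12+\eta$, and the shorter point helps the longer.

Let $B$ be the set in the statement, and suppose $\nu(B)>0$. Draw $K$ independent points from $\nu$ conditioned on $B$, and join two points if one helps the other. This graph has no independent set of size $A+1$, so by Turán's theorem it has at least $K(K/A-1)/2$ edges. Taking expectations and letting $K\to\infty$, a given pair is joined with probability at least $1/A$. By the definition of $B$, this probability is at most $2z/\nu(B)$. ∎

**Proposition A.3.** *Let $\varepsilon=\eta/24$ and $M=\lceil2A/\varepsilon^2\rceil$. If $X,X_1,\dots,X_{2M}$ are i.i.d. in $\mathbb R^d$ with finite second moment, then*

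$$\mathbb E\min_{i\le2M}|X-X_i|^2\le\mathbb E|X-\mathbb EX|^2 .$$

*Proof.* Let $\mu$ be the law of $X$.

*Step 1: choice of origin.* We use a least trimmed squares center [Rousseeuw, 1984]. Define

$$T(o)=\min\big\{\mathbb E[\omega(X)|X-o|^2]:\ 0\le\omega\le1,\ \mathbb E\,\omega(X)=1-\varepsilon\big\}.$$

The minimum is attained by an $\omega$ that equals $1$ where $|x-o|<r$ and $0$ where $|x-o|>r$, for some $r\ge0$. The function $\sqrt T$ is $1$-Lipschitz and tends to infinity with $|o|$, so $T$ has a minimizer. Translate it to the origin, and fix the corresponding $\omega$ and $r$. The origin also minimizes $\mathbb E[\omega(X)|X-o|^2]$ for this fixed $\omega$, so $\mathbb E[\omega(X)X]=0$.

Independently mark each draw $x$ as *inner* with probability $\omega(x)$, and as *outer* otherwise. An inner draw has conditional mean zero and norm at most $r$. Put $a=\mathbb E[\,|X|\mid\text{outer}\,]\ge r$. If $a=0$, then $X=0$ almost surely, so assume $a>0$. Note that $\mathbb E|X|\le a$ and $|\mathbb EX|\le\varepsilon a$.

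Let $G=|X|^2-\min_i|X-X_i|^2$. Since $\mathbb E|X-\mathbb EX|^2=\mathbb E|X|^2-|\mathbb EX|^2$, it suffices to prove

$$\mathbb EG\ge\varepsilon^2a^2. \tag{5}$$

Split the samples into two batches of size $M$. Let $F$ be the event that no sample in the first batch helps $X$.

*Step 2: the loss on $F$.* By Lemma A.2,

$$\mathbb P(F)=\mathbb E(1-\mu(H_X))^M=\int_0^1\mathbb P(\mu(H_X)\le z)\,M(1-z)^{M-1}\,dz\le\frac{2A}{M+1}\le\varepsilon^2 .$$

Let $Z$ be the first inner sample of the second batch or, if all its samples are outer, the shortest of them. The second case has probability $\varepsilon^M$, so $|\mathbb EZ|\le\varepsilon^Ma$.

In the first case $|Z|\le r\le a$. In the second, $|Z|^2$ is at most the product of the norms of the first two samples of the batch, and this product has conditional mean $a^2$. Hence $\mathbb E|Z|^2\le a^2$.

Now $G\ge2\langle X,Z\rangle-|Z|^2$, and $Z$ is independent of $X$ and the first batch. Therefore

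$$\mathbb E[G;F]\ge-2\,\mathbb E|X|\,|\mathbb EZ|-\mathbb P(F)\,\mathbb E|Z|^2\ge-(2\varepsilon^M+\varepsilon^2)a^2\ge-2\varepsilon^2a^2. \tag{6}$$

*Step 3: the gain off $F$.* Put $\varphi(x)=\mathbb E\max_{i\le M}|X_i|\mathbf 1\{X_i\in H_x\}$. By (4),

$$\mathbb E[G;F^c]\ge2\eta\,\mathbb E[\,|X|\varphi(X)\,].$$

Consider the measure

$$\nu(dx)=|x|\,(1-\omega(x))\,\mathbf 1\{|x|\ge a/2\}\,\mu(dx).$$

Its total mass is at least $\varepsilon a-\varepsilon a/2=\varepsilon a/2$.

Fix $x$, and let $S=H_x\cap\{y:|y|\ge a/2\}$. If $(1-\mu(S))^M\le\frac12$, the first batch meets $S$ with probability at least $\frac12$, so $\varphi(x)\ge a/4$. Otherwise, the event that exactly one of its samples lies in $S$ gives

$$\varphi(x)\ge M(1-\mu(S))^{M-1}\int_S|y|\,\mu(dy)\ge\frac M2\,\nu(H_x).$$

In both cases $\varphi(x)\ge a/4$ unless $\nu(H_x)\le a/(2M)$. By Lemma A.2, the exceptional points have $\nu$-mass at most $Aa/M\le\varepsilon a/4$. Consequently

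$$\mathbb E[G;F^c]\ge2\eta\int\varphi\,d\nu\ge2\eta\cdot\frac a4\cdot\frac{\varepsilon a}4=3\varepsilon^2a^2 .$$

Adding (6) proves (5). ∎

Apply the proposition to a belief $q$ on the sphere, and put $\rho=|\mathbb E_qh|=U_1^*(q)$. It gives

$$2-2U_{2M}(q)\le1-\rho^2\le2-2\rho.$$

Thus $N_d\le2M$, which is $O(d^2\tau_d)$ by (2). This proves Theorem 2.1. ∎

## B Proof of Theorem 2.2

*(i)* Fix a menu of size $n$. Assign each $x\in\mathcal S^{d-1}$ to its best item, breaking ties by index, and let $w(x)$ be the resulting utility. List $h,\theta_1,\dots,\theta_N$ as $x_0,\dots,x_N$. Call an index $i$ *unserved* if

$$\langle x_i,x_j\rangle<w(x_i)-g(s)\quad\text{for all }j\ne i.$$

Consider the unserved indices assigned to one item $e$. Write their points as $x_i=w_ie+\sqrt{1-w_i^2}\,y_i$, with unit vectors $y_i\perp e$, chosen arbitrarily if $w_i=\pm1$. Suppose that two of them satisfy $w_i\le w_j$ and $\langle y_i,y_j\rangle>s$. Then

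$$\langle x_i,x_j\rangle\ge w_iw_j+s\sqrt{1-w_i^2}\sqrt{1-w_j^2}.$$

The right side is concave in $w_j\in[w_i,1]$. Its values at the two endpoints are $w_i^2+s(1-w_i^2)$ and $w_i$. Both are at least $w_i-g(s)$, by (1) and $g\ge0$. This contradicts the assumption that $i$ is unserved.

So the $y_i$ form a code with parameter $s$, and at most $nA_{d-1}(s)$ indices are unserved in total. By exchangeability, index $0$ is unserved with probability at most $nA_{d-1}(s)/(N+1)$. The customer's shortfall is at most $2$ on that event and at most $g(s)$ otherwise.

*(ii)* Take $\rho=\rho_s$ in (3), and use (1) and $U_n^*\ge U_1^*$. ∎

## C Proof of Theorem 2.3

Put $\lambda=c/d$ and $R_s=-\frac d2\log(1-s^2)$. Given $m$, the menu is independent of $h$, and the chosen index has entropy at most $\log n(m)$. The chain rule gives $I(h;\theta^*)\le I(h;m)+\mathbb E\log n(m)$. Hence every strategy satisfies

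$$\mathcal P\le\mathbb E\langle h,\theta^*\rangle-\lambda I(h;\theta^*). \tag{7}$$

### C.1 The lower bound

Let $k=d-1$ and $c'=ck/d$. Let $s$ attain $\Delta(c')$, and put $\rho=\rho_s$. The function minimized in $\Delta(c')$ has negative derivative at $0$ and positive derivative at $1/2$, so $s$ is interior. Since $g'(s)=\rho^2-1$, the first-order condition is

$$1-\rho^2=\frac{c's}{1-s^2}. \tag{8}$$

Let $p$ be the law of $h=\rho e+\sqrt{1-\rho^2}\,Y$, where $Y$ is uniform on the unit sphere of $e^\perp$. Recommending $e$ with no message shows that $V^*(p)\ge\rho$.

Posterior samples lie in the support of $p$, so the chosen product has the form $\theta^*=\rho e+\sqrt{1-\rho^2}\,Y'$. Put $\sigma=\mathbb E\langle Y,Y'\rangle$. Let $\chi$ be an independent chi variable with $k$ degrees of freedom. Then $\chi Y$ is standard Gaussian in $e^\perp$, and $(\mathbb E\chi)^2\ge k-1$ because $\operatorname{Var}\chi\le1$. With $z=|\sigma|\sqrt{1-1/k}$, we get

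$$\mathbb E\big|\chi Y-\sigma(\mathbb E\chi)Y'\big|^2=k-\sigma^2(\mathbb E\chi)^2\le k(1-z^2).$$

Shannon's Gaussian rate-distortion bound says that estimating a standard Gaussian in $\mathbb R^k$ with mean squared error $D$ requires mutual information at least $\frac k2\log(k/D)$. By data processing, $I(h;\theta^*)\ge-\frac k2\log(1-z^2)$. As $\sigma\le z+1/k$, inequality (7) gives

$$\mathcal P\le\rho^2+(1-\rho^2)z+\frac{c'}2\log(1-z^2)+\frac1k .$$

The right side is concave in $z$, and by (8) it is maximized at $z=s$. By (1), the maximum is $\rho-\Delta(c')+1/k$. Finally, $g\ge0$ implies $\Delta(c')\ge(k/d)\Delta(c)$. Thus

$$V^*(p)-V^{\rm PS}(p)\ge\Delta(c)-O(1/d).$$

### C.2 From a strategy to a symmetric coupling

We need the following finite-support form of the self-coupling inequality of Zou et al. [2026].

**Lemma C.1.** *Let $\mu$ be a finitely supported distribution on $\mathbb R^d$ with mean $\bar x$, and let $s\in[0,1)$. There is an exchangeable pair $(x,x')$ with marginals $\mu$ such that*

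$$I(x;x')\le R_s,\qquad \mathbb E\langle x-\bar x,x'-\bar x\rangle\ge s\,\mathbb E|x-\bar x|^2.$$

*Proof.* Assume $\bar x=0$ and put $v=\mathbb E|x|^2$. An independent pair handles $s=0$, so let $s>0$.

Fix $\beta>0$. Over functions $f$ on the support of $\mu$, minimize

$$\tfrac12\sum_{x,y}e^{f(x)+f(y)+\beta\langle x,y\rangle}-\sum_x\mu(x)f(x).$$

The diagonal terms make this function coercive, so a minimizer exists. With $a=e^f$, its first-order conditions say that $a(x)a(y)e^{\beta\langle x,y\rangle}$ is a symmetric coupling with marginals $\mu$. The expected inner product $K$ and mutual information $I$ of this coupling satisfy

$$\beta K-I=-2\sum_x\mu(x)\log\frac{a(x)}{\mu(x)}.$$

The kernel $e^{\beta\langle x,y\rangle}$ is positive semidefinite. Apply the Cauchy–Schwarz inequality for its bilinear form to the measure $a$ and the Gaussian measure $\mathcal N(0,(s/\beta)\mathrm{Id})$. Their squared norms are $1$ and $(1-s^2)^{-d/2}$, so

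$$\sum_xa(x)e^{\beta s|x|^2/2}\le e^{R_s/2}.$$

Jensen's inequality under $\mu$ gives $\sum_x\mu(x)\log\frac{a(x)}{\mu(x)}+\beta sv/2\le R_s/2$. Equivalently,

$$I-R_s\le\beta(K-sv). \tag{9}$$

Let $\Phi(R)$ be the largest expected inner product among symmetric couplings with mutual information at most $R$. It is attained, nondecreasing and concave, so it has a supergradient $\gamma\ge0$ at $R_s>0$. If $\gamma=0$, comparison with the identity coupling gives $\Phi(R_s)\ge v$. Otherwise take $\beta=1/\gamma$. By (9),

$$K\le\Phi(I)\le\Phi(R_s)+\gamma(I-R_s)\le\Phi(R_s)+K-sv.$$

In both cases $\Phi(R_s)\ge sv$. ∎

Now fix a prior and a strategy with payoff $\mathcal P$. One sample with no message earns $|\mathbb Eh|^2\ge0$, so we may assume $\mathcal P\ge0$. Then (7) gives $I(h;\theta^*)\le d/c$.

Let $Q$ round points to a $(1/d)$-net of the sphere with at most $(3d)^d$ elements. Put $x=Q(h)$ and $y=Q(\theta^*)$, and let $s$ attain $\Delta(c)$. Apply Lemma C.1 to the law of $x$ given each value of $y$. This produces an exchangeable pair $(x,x')$ with

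$$I(x;x')\le I(x;y)+I(x;x'\mid y)\le I(h;\theta^*)+R_s=O(d).$$

With $w=|\mathbb E[x\mid y]|$, identity (1) gives

$$\mathbb E[\langle x,x'\rangle\mid y]\ge w^2+s(1-w^2)\ge w-g(s)\ge\mathbb E[\langle x,y\rangle\mid y]-g(s).$$

Rounding changes an inner product by at most $2/d$. Combining these bounds with (7),

$$\mathbb E\langle x,x'\rangle-\lambda I(x;x')\ge\mathcal P-\Delta(c)-2/d. \tag{10}$$

### C.3 From the coupling to posterior sampling

It remains to attain the left side of (10), up to $O(\log d/d)$, by posterior sampling. The customer computes $x=Q(h)$, draws $x'$ from its conditional law given $x$, and builds her message from $(x,x')$. Then $I(h;m)=I(x;m)$, and the rounded recommendations $Q(\theta_i)$ are independent draws from the posterior of $x$. At a further loss of $2/d$, we may measure all utilities on rounded points.

**Case $c_c\le c_s$.** Toss an independent coin. Send $m=x$ with probability $1/d$ and $m=x'$ otherwise, without revealing the coin. Use the constant menu size $d^2$.

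Since $x$ and $x'$ have the same law, the coin is independent of $m$. The posterior therefore gives mass at least $1/d$ to the point $m$, and the rounded menu misses $m$ with probability at most $e^{-d}$. The utility is at least

$$\mathbb E\langle x,m\rangle-2e^{-d}\ge\mathbb E\langle x,x'\rangle-2e^{-d}.$$

Revealing the coin can only increase the information, so

$$I(x;m)\le I(x;x')+\frac{H(x)}d\le I(x;x')+\log(3d).$$

The search cost is $2\lambda_s\log d$. As $\lambda=\lambda_c$, this strategy has the required payoff. It has constant menu size, as does the benchmark in Section C.1, which also gives the last assertion of the theorem.

**Case $c_s<c_c$.** Let $\pi$ be the law of $(x,x')$ and $\mu$ its marginal. Define

$$J=\Big\lceil\log^+\frac{\pi(x,x')}{\mu(x)\mu(x')}\Big\rceil .$$

Since $z\log(1/z)\le1$ for $z>0$, the negative part of the logarithm has mean at most $1$. Hence $\mathbb EJ\le I(x;x')+2=O(d)$.

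Send $m=(J,\lfloor d\langle x,x'\rangle\rfloor)$ if $J\le d^2$, and a special symbol $*$ otherwise. There are $L=O(d^3)$ possible messages, and $\mathbb P(m=*)=O(1/d)$ by Markov's inequality. Set

$$n(*)=1,\qquad n(j,\ell)=\lceil Ld^2e^j\rceil.$$

The two costs total at most

$$\lambda_c\log L+\lambda_s\big(\mathbb EJ+\log(2Ld^2)\big)\le\lambda I(x;x')+O(\log d/d).$$

To bound the utility, fix a message $m=(j,\ell)$ of probability $P_m>0$. Let $E$ be the set of pairs in the support of $\pi$ that produce it. This set is symmetric. The conditional law $\tilde\pi=\pi\mathbf 1_E/P_m$ is therefore symmetric too, and both its marginals equal the posterior $\mu_m$ of $x$.

For $x$ in the support of $\mu_m$, put $f(x)=\mu_m\{x':(x,x')\in E\}>0$. Cauchy–Schwarz and the bound $\tilde\pi(x,x')\le e^j\mu(x)\mu(x')/P_m$ give

$$\frac{\mu_m(x)^2}{f(x)}\le\sum_{x'}\frac{\tilde\pi(x,x')^2}{\mu_m(x')}\le\frac{e^j}{P_m}\,\mu(x)\kappa(x),\qquad \kappa(x):=\sum_{x'}\frac{\tilde\pi(x,x')\mu(x')}{\mu_m(x')},$$

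where the sums run over the support of $\mu_m$. We have $\sum_x\kappa(x)\le1$, so a second use of Cauchy–Schwarz yields

$$\sum_x\frac{\mu_m(x)}{\sqrt{f(x)}}\le\sqrt{\frac{e^j}{P_m}}\sum_x\sqrt{\mu(x)\kappa(x)}\le\sqrt{\frac{e^j}{P_m}} .$$

Say that the menu *misses* if no recommendation satisfies $(x,Q(\theta_i))\in E$. Because $(1-f)^n\le(nf)^{-1/2}$, the probability of a miss given $m$ is at most $(Ld^2P_m)^{-1/2}$. Its total probability over messages $m\ne*$ is at most

$$\frac1{d\sqrt L}\sum_m\sqrt{P_m}\le\frac1d .$$

If $m\ne*$ and the menu does not miss, some recommendation has utility at least $\ell/d\ge\langle x,x'\rangle-1/d$. The expected utility is therefore at least $\mathbb E\langle x,x'\rangle-O(1/d)$.

In both cases, (10) gives $V^{\rm PS}(p)\ge\mathcal P-\Delta(c)-O(\log d/d)$, uniformly over priors and strategies. Together with Section C.1, this proves Theorem 2.3. ∎
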